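\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Efb}{\mathcal{E}^{\mathrm{fb}}}
\newcommand{\Eex}{\mathcal{E}^{\mathrm{ex}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_1}

\title[Feedback equilibria in Stackelberg stopping games]{Nonexistence and universality of feedback equilibria in Stackelberg stopping games}
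\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhang and Zhou proved that a discounted Stackelberg stopping game on a finite state space has a randomized stationary feedback equilibrium, obtained as a limit of entropy-regularized equilibria. They left open whether one exists on a general Polish space when the chain has a transition density and the payoffs are bounded. We show that it need not, even for the Gaussian random walk.

We then determine how existence can depend on the two discount factors. There is a single chain on $[0,1]$ with a $C^\infty$ density such that every Suslin subset of $(0,1)^2$ is, for suitable $C^\infty$ payoffs, the set of discount pairs at which a feedback equilibrium exists. No other sets occur in the model. For this chain and any fixed discount factors, existence is a $\Sig$-complete property of the payoffs, so no Borel condition characterizes it. For some smooth payoffs, equilibria exist at all discount pairs and none is a limit of regularized equilibria. For others, they exist at all discount pairs and admit no Borel selection.
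\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game is played by two agents who watch the same random process, and it is over as soon as one of them stops. When the process is a Markov chain, one looks for equilibria in which the probability of stopping depends on the current state alone. With discounting and simultaneous moves, such equilibria exist on countable state spaces \cite{CLN}. Zhang and Zhou \cite{ZZ} introduced the Stackelberg stopping game, in which a leader (she) decides before a follower (he). Their infinite-horizon model has a Polish state space, a transition density with respect to a fixed measure, and bounded payoffs.

Three notions of stationary equilibrium in \cite{ZZ} concern us. In a \emph{feedback} equilibrium the follower responds optimally, and the leader cannot gain by deviating for one period. An \emph{exact} equilibrium is a feedback equilibrium in which the follower stops whenever he is indifferent. In a \emph{regular} equilibrium the follower's payoff includes an entropy term. Zhang and Zhou prove that regular equilibria always exist, and that on a finite state space they accumulate at feedback equilibria as the entropy term vanishes. Using an example from \cite{HZ}, they show that exact equilibria can fail to exist, and they give a sufficient condition for existence. They pose the existence of feedback equilibria on a general Polish space as an open question \cite[Section 1 and Remark 3.31]{ZZ}.

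This question belongs to the theory of discounted stochastic games with uncountably many states. Under a density assumption, stationary equilibria exist if the players have a public randomization device \cite{NR}, or if the kernel is coarse enough to replace one \cite{HS}. Levy \cite{Levy13} constructed a perfect-information game with deterministic transitions and no stationary equilibrium. Levy and McLennan \cite{LM} gave a counterexample with absolutely continuous transitions, which is the earlier result closest to ours. It has more than two players, who move simultaneously, and so it does not settle the question of \cite{ZZ}. We take from these works the idea that the obstruction lies in a nonconvex set of one-step equilibrium payoffs.

We begin by answering the question in the negative. For every pair of discount factors, the Gaussian random walk carries bounded payoffs with no feedback equilibrium (Theorem \ref{thm:gauss}). It follows that feedback equilibria are guaranteed on a Polish space if and only if the space is countable (Corollary \ref{cor:countable}).

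One could still hope for an existence theorem for smooth data in some range of discount factors, for a criterion that decides existence, or for a proof that regularization finds an equilibrium whenever there is one. Our main result, Theorem \ref{thm:main}, and its proof rule out all three. We construct one chain on $[0,1]$ with a smooth density, and one probability measure $\nu$. To each feedback equilibrium we attach three numbers: the two discount factors and the $\nu$-average of the leader's stopping probability. For suitable smooth payoffs, these triples form any prescribed Suslin subset of $(0,1)^2\times[0,1]$. This is optimal, because the set of triples is always Suslin (Proposition \ref{prop:upper}). For instance, a smooth game can have an equilibrium exactly when the follower's discount factor is irrational. For fixed discount factors, existence is $\Sig$-complete in the payoffs (Theorem \ref{thm:complete}). Even when equilibria exist, they may be unrelated to the regular ones (Corollary \ref{cor:regular}), and they may admit no Borel selection (Corollary \ref{cor:selection}). These statements hold for exact equilibria as well.

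Universality theorems are known for finite games, where real algebraic varieties and compact semialgebraic sets are represented by sets of Nash equilibria \cite{Datta,Levy16,VV}. See \cite{HSo} for a related complexity result on finite perfect-information stochastic games. The use of a player's decision as a comparator is standard in algorithmic game theory \cite{DGP}. Such devices express closed conditions. The additional ingredient here is a small stopping game, depending on a parameter $s\in[0,1]$, that has an equilibrium if and only if $s>0$ (Lemma \ref{lem:test}). Countably many copies of it impose a $G_\delta$ condition, and a decision at which the leader is indifferent supplies a projection.

Section \ref{sec:model} sets up the game and treats the random walk, where the mechanism is easiest to see. Section \ref{sec:main} states the universality theorem and its consequences, and Section \ref{sec:proof} proves them.

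\section{The Stackelberg Stopping Game}\label{sec:model}

\subsection{Equilibrium Strategies}

Let $\Pi$ be a Markov kernel on a Polish space $\bX$, and write $\Pi F(x)=\int F(y)\Pi(x,dy)$. In each period the leader decides whether to stop, and the follower decides after seeing her action. At the current state, the leader and the follower receive $(f_1,g_2)$ if she alone stops, $(g_1,f_2)$ if he alone stops, and $(h_1,h_2)$ if both stop. Otherwise the chain moves on. The discount factors are $\delta=(\delta_1,\delta_2)\in(0,1)^2$, and a play that never ends pays zero. We always work under Assumptions 3.1 and 3.2 of \cite{ZZ}, which read as follows.

\begin{assumption}\label{asp}
There is a probability measure $\mu$ with $\Pi(x,\cdot)\ll\mu$ for all $x\in\bX$. The functions $f_i,g_i,h_i$ are bounded and Borel.
\end{assumption}

Let $\cR_0$ be the set of Borel maps $\bX\to[0,1]$. The leader stops with probability $p\in\cR_0$. The follower stops with probability $r\in\cR_0$ if she has just stopped, and with probability $q\in\cR_0$ if she has not. We write $J_i(x,p,(r,q))$ for the expected discounted payoffs from the state $x$, and $p'\oplus_1p$ for the policy that uses $p'$ in the first period and $p$ afterwards. We use feedback equilibria in the form given in \cite[Proposition 3.15]{ZZ}.

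\begin{definition}
A triple $(p,r,q)\in\cR_0^3$ is a \emph{feedback equilibrium} if, for all $x\in\bX$ and $p',r',q'\in\cR_0$,
\begin{align}
J_2(x,p'\oplus_1p,(r,q))&\ge J_2(x,p'\oplus_1p,(r',q')),\label{eq:follower}\\
J_1(x,p,(r,q))&\ge J_1(x,p'\oplus_1p,(r,q)).\label{eq:leader}
\end{align}
It is an \emph{exact equilibrium} if, in addition, $(r,q)$ is the follower's earliest optimal response to $p$.
\end{definition}

A \emph{regular equilibrium} with parameter $\lambda>0$ is a triple that satisfies \eqref{eq:leader} and in which $(r,q)$ maximizes $J_2$ plus $\lambda$ times the discounted entropy of the follower's decisions. Regular equilibria exist for every $\lambda$ \cite[Theorem 3.26]{ZZ}. In each of them $q$ is given by a logit formula, so that $0<q<1$ everywhere \cite[Corollary 3.22]{ZZ}.

Given $(p,r,q)$ and bounded Borel functions $V,W$, put $c_1=\delta_1\Pi V$, $c_2=\delta_2\Pi W$, and
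\begin{align*}
V_S&=rh_1+(1-r)f_1, & V_C&=qg_1+(1-q)c_1,\\
W_S&=rh_2+(1-r)g_2, & W_C&=qf_2+(1-q)c_2.
\end{align*}
Consider the following conditions at a state:
\begin{gather}
V=pV_S+(1-p)V_C,\qquad W=pW_S+(1-p)W_C,\label{E1}\\
V=\max\{V_S,V_C\},\qquad W_S=\max\{h_2,g_2\},\qquad W_C=\max\{f_2,c_2\},\label{E2}\\
r=\one_{\{h_2\ge g_2\}},\qquad q=\one_{\{f_2\ge c_2\}}.\label{E3}
\end{gather}
For given $c_1,c_2$ they can always be solved: define $r,q$ by \eqref{E3}, put $p=\one_{\{V_S\ge V_C\}}$, and define $V,W$ by \eqref{E1}. We call this \emph{backward induction} at the state.

\begin{lemma}\label{lem:local}
\textup{(i)} A triple is a feedback equilibrium if and only if \eqref{E1} and \eqref{E2} hold everywhere for some bounded Borel $V,W$. These are then the two players' payoffs. The equilibrium is exact if and only if \eqref{E3} also holds.

\textup{(ii)} Suppose that \eqref{E1} and \eqref{E2} hold on a Borel set $Y$ with $\Pi(x,Y)=1$ for all $x\in\bX$. Then $p,r,q,V,W$ can be redefined outside $Y$ so that \eqref{E1}--\eqref{E3} hold there, without changing $c_1$ or $c_2$.
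\end{lemma}

\begin{proof}
By contraction, \eqref{E1} has a unique bounded solution, which is the pair of payoffs. The right side of \eqref{eq:leader} is $p'V_S+(1-p')V_C$, so \eqref{eq:leader} is equivalent to the first identity in \eqref{E2}. Let $\widehat W$ be the unique bounded solution of
\[
\widehat W=p\max\{h_2,g_2\}+(1-p)\max\{f_2,\delta_2\Pi\widehat W\}.
\]
By monotonicity of this recursion, no response to $p$ earns more than $\widehat W$, and a response attaining both maxima earns $\widehat W$. The largest value of the right side of \eqref{eq:follower} is therefore
\[
p'\max\{h_2,g_2\}+(1-p')\max\{f_2,\delta_2\Pi\widehat W\}.
\]
If \eqref{eq:follower} holds, the choice $p'=p$ gives $W=\widehat W$, and the choices $p'\equiv1$ and $p'\equiv0$ give the last two identities in \eqref{E2}. Conversely, those identities imply $W=\widehat W$ and hence \eqref{eq:follower}. The earliest optimal response is \eqref{E3}. This proves (i). For (ii), note that $c_1,c_2$ depend only on the values on $Y$, and use backward induction outside $Y$.
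\end{proof}

\subsection{A Random Walk Example and Motivation}

All our examples have $h_1=f_1$ and $h_2=g_2$. Then $V_S=f_1$ and $W_S=g_2$, and $r$ plays no role. The important states are those at which the leader prefers that the follower stop, but would rather stop herself than let the game go on.

\begin{lemma}\label{lem:L}
Suppose that at some state $h_1=f_1$, $h_2=g_2$ and $c_1<f_1<g_1$, and that \eqref{E1} and \eqref{E2} hold. Then $(p,V)=(1,f_1)$ if $c_2>f_2$, and $(p,V)=(0,g_1)$ if $c_2<f_2$. In every case $W=pg_2+(1-p)f_2$, and $p>0$ implies $V=f_1$.
\end{lemma}

\begin{proof}
If $c_2>f_2$, then $q=0$ and $V_C=c_1<V_S$. If $c_2<f_2$, then $q=1$ and $V_C=g_1>V_S$. Thus $p<1$ forces $c_2\le f_2$ and $W_C=f_2$. Finally, \eqref{E1} and \eqref{E2} give $V=V_S$ whenever $p>0$.
\end{proof}

Compare the policy $p\equiv\frac12$ on a set of such states with a policy that alternates rapidly between $0$ and $1$ according to the sign of $c_2-f_2$. The follower receives the same amount on average. The leader receives $f_1$ in the first case and $\frac12(f_1+g_1)$ on average in the second. The next proof turns this gap into a contradiction.

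\begin{theorem}\label{thm:gauss}
Let $\bX=\bR$ and $\Pi(x,dy)=\varphi(y-x)dy$, where $\varphi$ is the standard normal density. For every $\delta\in(0,1)^2$ there are bounded, piecewise smooth payoffs for which no feedback equilibrium exists.
\end{theorem}

\begin{proof}
Let $A=[0,1)$, $B=[1,2]$, $C=\bR\setminus[0,2]$ and $M=1/(1-\delta_2)$. Choose $\beta,\kappa>0$ with $\delta_1(1+\beta)<1$ and $\kappa M<\varphi(2)/4$. Let $V^*,W^*$ be the bounded solutions of
\[
V^*=(1+\beta/4)\one_A+\one_C+\delta_1\one_B\Pi V^*,\qquad W^*=-\one_A+\delta_2\one_{A\cup B}\Pi W^*.
\]
Then $0\le V^*\le1+\beta/4$ and $-M\le W^*\le0$. Define the payoffs by
\[
\begin{array}{ccccc}
\toprule
 & f_1=h_1 & g_1 & f_2 & g_2=h_2\\
\midrule
A & 1 & 1+\beta & W^*+1 & W^*-1\\
B & V^* & V^* & -M-1 & W^*+\kappa\\
C & 1 & 1 & 0 & 0\\
\bottomrule
\end{array}
\]
Suppose that there is a feedback equilibrium, with payoffs $V,W$, and put $D=W-W^*$. Since $V\le1+\beta$ and $W\ge-M-1$, we have $c_1<1$ and $c_2>-M-1$ everywhere.

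On $C$, $q<1$ forces $p=1$, so $V=V^*=1$ and $D=0$. On $A$ we have $c_2-f_2=\delta_2\Pi D$, and Lemma \ref{lem:L} gives
\begin{equation}\label{eq:onA}
D=1-2p,\qquad D\cdot\Pi D\le0.
\end{equation}
On $B$ we have $q=0$, and therefore
\begin{equation}\label{eq:onB}
D=\kappa p+(1-p)\delta_2\Pi D,\qquad V\ge V^*,\qquad V_C-V_S=\delta_1\Pi(V-V^*).
\end{equation}

Let $E=\int_\bR D\cdot\Pi D\,dx$. The Fourier multiplier of $\Pi$ takes values in $(0,1]$. Hence $\|\Pi D\|_2^2\le E$, and $E=0$ only if $D=0$ a.e. Fourier inversion and the Cauchy--Schwarz inequality also give $\|\Pi D\|_\infty^2\le\varphi(0)E\le E$. By \eqref{eq:onA} and \eqref{eq:onB}, $E\le\kappa\|p\one_B\|_2\sqrt E+\delta_2E$. Thus
\begin{equation}\label{eq:energy}
\sqrt E\le\kappa M\|p\one_B\|_2\le\kappa M.
\end{equation}
It follows that $|\Pi D|\le\kappa M$ everywhere and that $|D|\le\kappa+\delta_2\kappa M=\kappa M$ on $B$. Consequently $|\Pi(\one_AD)|\le2\kappa M$.

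\emph{Case 1: $D\ne0$ on a set of positive measure.} Then $\Pi D$ is a nonzero real-analytic function, so $\Pi D\ne0$ a.e. By Lemma \ref{lem:L}, a.e.\ on $A$ we have $V=1+\beta(1-p)$, that is, $V-V^*=\beta/4+\beta D/2$. On $B$ we have $\Pi\one_A\ge\varphi(2)$, and so
\[
\Pi(V-V^*)\ge\beta\bigl(\varphi(2)/4-\kappa M\bigr)>0.
\]
By \eqref{eq:onB}, $p=0$ on $B$. Now \eqref{eq:energy} gives $D=0$ a.e., a contradiction.

\emph{Case 2: $D=0$ a.e.} Then $p=\frac12$ and hence $V=1$ a.e.\ on $A$, while $p=0$ a.e.\ on $B$. Let $m\ge0$ be the essential supremum of $V-V^*$ on $B$. Almost everywhere on $B$,
\[
V-V^*=\delta_1\Pi(V-V^*)\le\delta_1\bigl(m-\beta\varphi(2)/4\bigr).
\]
This gives $m<\delta_1m$, again a contradiction.
\end{proof}

\begin{corollary}\label{cor:countable}
Fix $\delta\in(0,1)^2$ and a Polish space $\bX$. Every game on $\bX$ satisfying Assumption \ref{asp} has a feedback equilibrium if and only if $\bX$ is countable.
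\end{corollary}

\begin{proof}
An uncountable Polish space is Borel isomorphic to $\bR$, and the example above can be transported to it. On a countable space we repeat the limiting argument of \cite[Proposition 3.29]{ZZ}. By \cite[Proposition 3.27]{ZZ}, regular equilibria satisfy \eqref{eq:follower} up to an error that tends to zero with $\lambda$. Together with their unregularized payoffs, they therefore satisfy \eqref{E1} exactly and \eqref{E2} up to that error. Along a sequence $\lambda\to0$, the functions $p,r,q,V,W$ converge pointwise. The limit satisfies \eqref{E1} and \eqref{E2} by dominated convergence.
\end{proof}

\section{Universality of Equilibrium Strategies}\label{sec:main}

A subset of a Polish space is \emph{Suslin} (also called analytic, or $\Sig$) if it is a continuous image of a Borel subset of a Polish space. Every Borel set is Suslin, and the converse is false. Our reference for these notions is \cite{Kechris}. The results of this section are proved in Section \ref{sec:proof}.

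\subsection{Dependence on the Discount Factors}

Fix a chain, payoffs, and a probability measure $\nu\ll\mu$, and let the discount factors vary. Define
\[
\Efb=\Bigl\{\Bigl(\delta_1,\delta_2,\int p\,d\nu\Bigr):\ (p,r,q)\text{ is a feedback equilibrium for }\delta\in(0,1)^2\Bigr\}.
\]
Define $\Eex\subset\Efb$ in the same way using exact equilibria.

\begin{theorem}\label{thm:main}
Let $\bX=[0,1]$ and let $\mu$ be Lebesgue measure. There are a transition density $\pi\in C^\infty([0,1]^2)$, payoffs $f_1=h_1$, $g_1$, $f_2$ in $C^\infty[0,1]$, and a probability measure $\nu\ll\mu$ with the following property. Write $\Gamma(g)$ for the game with these data and $g_2=h_2=g$. For every Suslin set $S\subset(0,1)^2\times[0,1]$ there is $g\in C^\infty[0,1]$ such that in $\Gamma(g)$:
\begin{enumerate}
\item[(i)] $\Efb=\Eex=S$;
\item[(ii)] for all $\delta\in(0,1)^2$ and $\lambda>0$, every regular equilibrium has $\int p\,d\nu=1$.
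\end{enumerate}
\end{theorem}

The class of sets in this theorem cannot be enlarged, even by giving up smoothness.

\begin{proposition}\label{prop:upper}
For every game satisfying Assumption \ref{asp} and every probability measure $\nu\ll\mu$, the sets $\Efb$ and $\Eex$ are Suslin.
\end{proposition}

\begin{corollary}\label{cor:discount}
A set $\Delta\subset(0,1)^2$ is the set of discount pairs at which some game satisfying Assumption \ref{asp} has a feedback equilibrium if and only if $\Delta$ is Suslin. The game can then be taken to be $\Gamma(g)$ with $g\in C^\infty[0,1]$. The same holds for exact equilibria.
\end{corollary}

\begin{remark}
On a finite state space, the corresponding set is the whole square for feedback equilibria. For exact equilibria it is semialgebraic, by Lemma \ref{lem:local} and the Tarski--Seidenberg theorem. On $[0,1]$, the choice $\Delta=\emptyset$ gives a smooth game with no feedback equilibrium at any discount factors, however small or large.
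\end{remark}

\subsection{Conditions for Existence}

Theorem 3.33 of \cite{ZZ} gives a sufficient condition for the existence of an exact equilibrium. We next show that no Borel condition on the data can be both sufficient and necessary. A Suslin set is \emph{$\Sig$-complete} if every Suslin subset of a zero-dimensional Polish space is its preimage under some continuous map. Such a set is not Borel. We give $C^\infty[0,1]$ its usual Polish topology.

\begin{theorem}\label{thm:complete}
Fix $\delta\in(0,1)^2$. The set of $g\in C^\infty[0,1]$ for which $\Gamma(g)$ has a feedback equilibrium is $\Sig$-complete. So is the set of $g$ for which it has an exact equilibrium.
\end{theorem}

\subsection{Regular Equilibria and Measurable Selection}

On a finite state space, feedback equilibria can be found as limit points of regular ones \cite[Proposition 3.29]{ZZ}. On $[0,1]$ this fails even if existence is assumed.

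\begin{corollary}\label{cor:regular}
There is $g\in C^\infty[0,1]$ such that $\Gamma(g)$ has an exact equilibrium for every $\delta$, every feedback equilibrium has $p=0$ $\nu$-a.e., and every regular equilibrium has $p=1$ $\nu$-a.e. In particular, no weak-$*$ limit point of the leader's regular policies is part of a feedback equilibrium.
\end{corollary}

The last result does not depend on the choice of regularization.

\begin{corollary}\label{cor:selection}
There is $g\in C^\infty[0,1]$ such that $\Gamma(g)$ has an exact equilibrium for every $\delta$, but there is no family $(p^\delta,r^\delta,q^\delta)_{\delta\in(0,1)^2}$ of feedback equilibria for which $\delta\mapsto\int p^\delta d\nu$ is Borel.
\end{corollary}

\begin{remark}
The map $\delta\mapsto\int p^\delta d\nu$ is Borel whenever $p^\delta(x)$ is jointly Borel. This property is preserved by taking, for each $\delta$, the weak-$*$ limit of a sequence of policies. Hence no scheme that starts from jointly Borel approximations and passes to such limits, even repeatedly, solves the game of Corollary \ref{cor:selection} for all $\delta$.
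\end{remark}

\begin{remark}
Our results concern stationary policies, as do the infinite-horizon equilibrium notions of \cite{ZZ}. The chain of Theorem \ref{thm:main} is built for the purpose, and its density is not everywhere positive. For the Gaussian random walk we prove nonexistence only. The examples use exact indifferences, and we do not claim that they are stable under perturbation.
\end{remark}

\section{Proof of Main Results}\label{sec:proof}

The game is assembled from countably many \emph{cells}, each a copy of $[0,1]$ on which the payoffs are constant. Section \ref{sec:embed} places such a network inside a smooth game. Sections \ref{sec:network} and \ref{sec:test} specify the cells, and Section \ref{sec:finish} completes the proofs.

\subsection{From Networks to Smooth Games}\label{sec:embed}

Number the cells $j=1,2,\dots$. Choose nondegenerate closed intervals $I_j\subset(2^{-j-1},2^{-j})$, and smooth functions $0\le\chi_j\le1$ that have compact support in $(2^{-j-1},2^{-j})$ and equal $1$ on $I_j$. Let $\psi_j$ be a smooth probability density that is positive exactly on the interior of $I_j$, and put $\xi_j(x)=\int_0^x\psi_j$. Then $\xi_j:I_j\to[0,1]$ is a homeomorphism that carries $\psi_j(x)dx$ to Lebesgue measure. Choose $e_j>0$ with $\|e_j\chi_j\|_{C^j}\le2^{-j}$, and a smooth probability density $\psi_0$ supported in $I_0=[\frac12,1]$.

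Each cell $j$ will be given a \emph{type} $(f_1^j,g_1^j,f_2^j,g_2^j)\in[-2,2]^4$. The payoffs of the game are
\begin{equation}\label{eq:payoffs}
(f_1,g_1,f_2,g_2)=\sum_{j\ge1}e_j\chi_j\cdot(f_1^j,g_1^j,f_2^j,g_2^j),\qquad h_1=f_1,\quad h_2=g_2.
\end{equation}
The series converges in $C^\infty$, uniformly over all choices of types.

Each cell $j$ will also be given smooth \emph{weights} $k_{jl}:[0,1]^2\to[0,\infty)$, $l\ge1$. We say that $j$ \emph{reads} $l$ with weight $k_{jl}$. Weights that are not mentioned are zero. Our weights will be such that
\[
N_j=\sup_\xi\sum_l\int_0^1k_{jl}(\xi,\xi')d\xi'
\]
is finite and
\[
\pi_j(x,y)=e_j\chi_j(x)\sum_lk_{jl}(\xi_j(x),\xi_l(y))\frac{\psi_l(y)}{e_l}
\]
is smooth. Once the weights of $j$ are fixed, we choose a \emph{gain} $\eta_j\in(0,1)$ with $\eta_jN_j\le\frac14$ and $\|\eta_j\pi_j\|_{C^j}\le2^{-j}$. Then $\tilde\pi=\sum_j\eta_j\pi_j$ is smooth with values in $[0,1]$, and
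\[
\pi(x,y)=\tilde\pi(x,y)+\Bigl(1-\int_0^1\tilde\pi(x,y')dy'\Bigr)\psi_0(y)
\]
is a smooth transition density. The chain never leaves $I_0$, and all payoffs vanish there.

For Borel functions $v_l,w_l:[0,1]\to[-2,2]$, the \emph{input} of cell $j$ is
\[
(a_j,b_j)(\xi)=\sum_l\int_0^1k_{jl}(\xi,\xi')\,(v_l,w_l)(\xi')\,d\xi'.
\]
A \emph{solution} of the network consists of such functions and Borel maps $p_j,q_j:[0,1]\to[0,1]$ that satisfy \eqref{E1} and \eqref{E2} at every point of every cell. Here $(v_j,w_j)$ replaces $(V,W)$, the payoffs are given by the type, and
\[
c_1=\delta_1\eta_ja_j,\qquad c_2=\delta_2\eta_jb_j.
\]
Note that $|c_1|,|c_2|\le\frac12$. A solution is \emph{exact} if $q_j=\one_{\{f_2^j\ge c_2\}}$ on every cell.

\begin{lemma}\label{lem:embed}
Every feedback equilibrium defines a solution by
\begin{equation}\label{eq:dictionary}
(p,q,V,W)(x)=(p_j,q_j,e_jv_j,e_jw_j)(\xi_j(x)),\qquad x\in I_j,\ j\ge1.
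\end{equation}
Every exact solution arises in this way from an exact equilibrium.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:dictionary} holds and that $V=W=0$ on $I_0$. A change of variables gives
\[
(\Pi V,\Pi W)(x)=e_j\eta_j(a_j,b_j)(\xi_j(x)),\qquad x\in I_j.
\]
After division by $e_j$, the equilibrium conditions on $I_j$ are therefore those of cell $j$.

In an equilibrium $V=W=0$ on $I_0$, so it remains to check that $|v_j|,|w_j|\le2$. Put $\hat e=\sum_je_j\chi_j$. All payoffs are bounded in absolute value by $2\hat e$, and $\Pi\hat e\le\hat e/4$. The contraction \eqref{E1} thus preserves the bounds $|V|,|W|\le2\hat e$, and its fixed point satisfies them.

Conversely, take an exact solution. Use \eqref{eq:dictionary} on the cells, put $(p,q,V,W)=(0,1,0,0)$ on $I_0$, and put $r=1$. Then apply Lemma \ref{lem:local}(ii) with $Y=\bigcup_{j\ge0}I_j$.
\end{proof}

\subsection{Cells That Test Membership in a Box}\label{sec:network}

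Let $\mathfrak R$ be the countable family of boxes $R=\prod_{i=1}^4(\theta_i,\theta_i')$ with rational $\theta_i<\theta_i'$. The network depends on a set $\Lambda\subset\bN\times\mathfrak R$, where $\bN=\{1,2,\dots\}$. We describe the cells in order, together with their behavior in any solution. A bar denotes the average over a cell, and we omit the index of the cell when it is clear.

\emph{Sources.} Three cells read nothing and have types $(1,1,1,1)$, $(-2,-2,1,1)$ and $(1,1,-2,-2)$. On them $c_1=c_2=0$. In the first two $q=1$, and in the third $q=0$ and $p=1$. Their values $(v,w)$ are thus $(1,1)$, $(-2,1)$ and $(1,-2)$. These vectors span $\bR^2$ and sum to zero, so every vector is a nonnegative combination of them. By reading the sources with constant weights, a cell can add any prescribed vector to its input. We call this vector its \emph{bias}.

\emph{Two families of types.} Let $\mathsf L(\gamma)=(0,-1,-1,\gamma)$. On a cell of this type $q=0$, because $c_2>-1$. Hence
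\begin{equation}\label{eq:typeL}
p=1\text{ if }a<0,\qquad p=0\text{ if }a>0,\qquad w=\gamma p+(1-p)c_2.
\end{equation}
Let $\mathsf F(\gamma)=(0,1,0,\gamma)$. For a cell of this type we specify only the second coordinate of the bias. The first coordinate is $-1-2N'$, where $N'$ is computed like $N_j$ but without the sources. Then $a\le-1$, so $c_1<0$, and Lemma \ref{lem:L} gives
\begin{equation}\label{eq:typeF}
(p,v)=(1,0)\text{ if }b>0,\qquad(p,v)=(0,1)\text{ if }b<0,\qquad w=\gamma p,\qquad v=0\text{ if }p>0.
\end{equation}

\emph{Free cells.} Two cells of type $\mathsf L(1)$ read nothing. The leader is indifferent on them, so $p$ is arbitrary and $(v,w)=(0,p)$. Let $z_3,z_4$ be the two averages $\bar p$, and put
\[
z=(z_1,z_2,z_3,z_4)=(\delta_1,\delta_2,z_3,z_4).
\]
We take $\nu(dx)=\psi_j(x)dx$, where $j$ is the first free cell. Thus $z_3=\int p\,d\nu$.

\emph{Discount cells.} Two cells of type $(-1,0,-1,0)$ have biases $(-1,0)$ and $(0,1)$ and read nothing else. Fix their gains $\eta',\eta''$ now. Neither player stops on these cells, so their values are $(-\delta_1\eta',0)$ and $(0,\delta_2\eta'')$.

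\emph{Comparators.} There is a cell $(i,\theta,\gamma)$ for each $i\in\{1,2,3,4\}$, $\theta\in\mathbb Q$ and $\gamma\in\{-1,1\}$.
\begin{itemize}
\item For $i=1$ it has type $\mathsf L(\gamma)$ and bias $(\theta,0)$, and it reads the first discount cell with weight $1/\eta'$. Its input is $(\theta-z_1,0)$.
\item For $i\ge2$ it has type $\mathsf F(\gamma)$ and bias $-\theta$. It reads the second discount cell with weight $1/\eta''$ if $i=2$, and the corresponding free cell with weight $1$ if $i\in\{3,4\}$. Thus $b=z_i-\theta$.
\end{itemize}
By \eqref{eq:typeL} and \eqref{eq:typeF}, every comparator has $w=\gamma p$, with $p=1$ if $z_i>\theta$ and $p=0$ if $z_i<\theta$.

\emph{Gates.} There is a cell $(n,R)$ for each $n\in\bN$ and $R=\prod_i(\theta_i,\theta_i')\in\mathfrak R$. Its type is $\mathsf F(1)$ if $(n,R)\in\Lambda$ and $\mathsf F(0)$ otherwise. It has bias $-\frac72$ and reads the eight comparators $(i,\theta_i,1)$ and $(i,\theta_i',-1)$ with weight $1$. Therefore
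\[
b=\sum_{i=1}^4\bigl(\bar p_{(i,\theta_i,1)}-\bar p_{(i,\theta_i',-1)}\bigr)-\frac72.
\]
If $z\in R$, then $b=\frac12$. If $z$ lies outside the closure $\overline R$, then one summand is at most $0$, and $b\le-\frac12$.

Let $l$ be the number of the cell $(n,R)$, and put $\omega_{n,R}=2^{-l}/(1+\|\psi_l/e_l\|_{C^l})$. Define
\[
s_n=\sum_{R\in\mathfrak R}\omega_{n,R}\,\bar w_{(n,R)}\in[0,1].
\]
By \eqref{eq:typeF},
\begin{equation}\label{eq:gates}
z\in\bigcup_{R:(n,R)\in\Lambda}R\quad\Longrightarrow\quad s_n>0\quad\Longrightarrow\quad z\in\bigcup_{R:(n,R)\in\Lambda}\overline R.
\end{equation}

\subsection{Cells That Enforce a Strict Inequality}\label{sec:test}

We now add cells that force $s_n>0$. Regard $[0,1]$ as a circle, and consider the Poisson kernel and its convolution operator,
\[
P(\xi)=\sum_{m\in\mathbb Z}2^{-|m|}\cos(2\pi m\xi)=\frac3{5-4\cos(2\pi\xi)},\qquad Ku(\xi)=\int_0^1P(\xi-\xi')u(\xi')d\xi'.
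\]

\begin{lemma}\label{lem:variational}
For each $t\in\bR$ there is a measurable $u_t:[0,1]\to[-1,1]$, unique up to null sets, such that $b^t=tP-Ku_t$ satisfies $u_tb^t=|b^t|$ a.e. We have $u_0=0$ and $|\bar u_t-\bar u_{t'}|\le\sqrt3\,|t-t'|$. If $t\ne0$, then $b^t$ has finitely many zeros.
\end{lemma}

\begin{proof}
Put $\|u\|_K^2=\langle Ku,u\rangle=\sum_m2^{-|m|}|\hat u_m|^2$, where $\hat u_m$ are the Fourier coefficients. This defines a norm on $L^2$, and $|\bar u|\le\|u\|_K$. Since $\sum_m2^{-|m|}=3$, the Cauchy--Schwarz inequality gives $|\langle P,u\rangle|\le\sqrt3\,\|u\|_K$.

The continuous convex functional $\frac12\|u\|_K^2-t\langle P,u\rangle$ has a minimizer $u$ on the weakly compact set $\{|u|\le1\}\subset L^2$. With $b=tP-Ku$, the first-order condition is $\langle b,u-\tilde u\rangle\ge0$ for all $|\tilde u|\le1$. This is equivalent to $ub=|b|$ a.e. If $u,u'$ satisfy this condition for $t,t'$ respectively, adding the two inequalities yields
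\[
\|u-u'\|_K^2\le(t-t')\langle P,u-u'\rangle\le\sqrt3\,|t-t'|\,\|u-u'\|_K.
\]
Uniqueness and the Lipschitz bound follow, and $u=0$ satisfies the condition for $t=0$.

The Fourier coefficients of $b^t$ are $2^{-|m|}(t-\hat u_m)$, with $u=u_t$. So $b^t$ is real-analytic on the circle. Since $\hat u_m\to0$, it is not identically zero when $t\ne0$.
\end{proof}

For each $n\in\bN$ we add a \emph{test cell} $T_n$ and a \emph{monitor} $M_n$. They play the roles of the sets $A$ and $B$ in Theorem \ref{thm:gauss}.
\begin{itemize}
\item $T_n$ has type $\mathsf F(-2)$ and bias $1$. It reads itself with weight $P(\xi-\xi')$, the monitor $M_n$ with weight $P(\xi)/10$, and each gate $(n,R)$ with weight $\omega_{n,R}P(\xi)/10$.
\item $M_n$ has type $\mathsf L(1)$ and bias $(-\frac14,1)$. It reads $T_n$ with weight $1$.
\end{itemize}
This completes the network. Only the test cells read infinitely many cells, and for them the choice of $\omega_{n,R}$ makes $N_j$ finite and $\pi_j$ smooth. None of the data depends on $\delta$, and only $g_2=h_2$ depends on $\Lambda$. We denote this function by $g^\Lambda$.

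\begin{lemma}\label{lem:test}
In every solution, $s_n>0$ for all $n$. Conversely, suppose that the cells of Section \ref{sec:network} have been solved and that $s_n>0$. Then the conditions for an exact solution can be satisfied on $T_n$ and $M_n$.
\end{lemma}

\begin{proof}
Write $T,M$ for $T_n,M_n$. In a solution put
\[
u=2p_T-1,\qquad t=(\bar w_M+s_n)/10.
\]
By \eqref{eq:typeL} we have $|w_M|\le1$, so $|t|\le\frac15$. Since $w_T=-2p_T$ and $K1=1$, the inputs are
\begin{equation}\label{eq:inputs}
b_T=tP-Ku,\qquad(a_M,b_M)=\bigl(\bar v_T-\tfrac14,\,-\bar u\bigr).
\end{equation}
By \eqref{eq:typeF}, $ub_T=|b_T|$. Hence $u=u_t$ a.e.

Suppose that $t=0$. Then $p_T=\frac12$ a.e., so $\bar v_T=0$ by \eqref{eq:typeF}. Thus $a_M<0$ and $w_M=1$, which gives $t\ge\frac1{10}$. This contradiction shows that $t\ne0$.

By Lemma \ref{lem:variational}, $b_T\ne0$ a.e. Hence $v_T=1-p_T$ a.e., and
\begin{equation}\label{eq:rent}
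\bar v_T=\frac{1-\bar u_t}2\ge\frac{1-\sqrt3/5}2>\frac14.
\end{equation}
Therefore $p_M=0$ and $w_M=-\delta_2\eta_M\bar u_t$, so that
\begin{equation}\label{eq:fixed}
t=(s_n-\delta_2\eta_M\bar u_t)/10.
\end{equation}
If $s_n=0$, this gives $10|t|\le\sqrt3\,|t|$, which is impossible. Thus $s_n>0$.

Conversely, let $s_n>0$. The right side of \eqref{eq:fixed} is a contraction in $t\in\bR$. Its fixed point satisfies $|t|\le\frac15$, and it is nonzero because $\bar u_0=0$. Define
\[
p_T=\one_{\{b^t>0\}},\qquad q_T=v_T=1-p_T,\qquad w_T=-2p_T,
\]
\[
p_M=q_M=0,\qquad v_M=\delta_1\eta_M\bigl(\bar v_T-\tfrac14\bigr),\qquad w_M=-\delta_2\eta_M\bar u_t.
\]
All these values lie in $[-2,2]$, so $c_1<0$ on $T$. As $b^t$ has finitely many zeros, $2p_T-1=u_t$ a.e. By \eqref{eq:fixed}, the inputs are those in \eqref{eq:inputs}, with $b_T=b^t$ everywhere. On $T$ the follower therefore stops exactly where $c_2\le0$, and the leader stops exactly where he does not, which is optimal for her. On $M$ both players strictly prefer to continue, by \eqref{eq:rent} and $c_2>-1$.
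\end{proof}

\begin{proposition}\label{prop:key}
Let $\Lambda\subset\bN\times\mathfrak R$, $\delta\in(0,1)^2$ and $z_3\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\Gamma(g^\Lambda)$ has a feedback equilibrium for $\delta$ with $\int p\,d\nu=z_3$, then for some $z_4\in[0,1]$ the point $(\delta_1,\delta_2,z_3,z_4)$ belongs to $\bigcap_n\bigcup_{R:(n,R)\in\Lambda}\overline R$.
\item[(b)] If for some $z_4\in[0,1]$ this point belongs to $\bigcap_n\bigcup_{R:(n,R)\in\Lambda}R$, then $\Gamma(g^\Lambda)$ has an exact equilibrium for $\delta$ with $\int p\,d\nu=z_3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Lemma \ref{lem:embed}, Lemma \ref{lem:test} and \eqref{eq:gates}.

For (b), put $p\equiv z_3$ and $p\equiv z_4$ on the two free cells, with $q=v=0$ and $w=p$. Solve the other cells of Section \ref{sec:network} by backward induction, in the order in which they were introduced. This is possible because each reads only earlier cells. The resulting values lie in $[-2,2]$, so the computations leading to \eqref{eq:gates} apply and give $s_n>0$ for every $n$. No cell outside the pair $\{T_n,M_n\}$ reads either of them. Lemma \ref{lem:test} therefore completes an exact solution, one pair at a time, and Lemma \ref{lem:embed} gives the equilibrium.
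\end{proof}

\subsection{Proofs in Section \ref{sec:main}}\label{sec:finish}

We use three classical facts.
\begin{enumerate}
\item[(D1)] A Suslin subset of a Polish space $Z$ is the projection of a $G_\delta$ subset of $Z\times\{0,1\}^{\bN}$ \cite[14.3]{Kechris}.
\item[(D2)] A tree on $\bN$ is a set of finite sequences from $\bN$ that is closed under taking initial segments. In the space of trees with the product topology, the set of trees having an infinite branch is $\Sig$-complete \cite[27.1]{Kechris}.
\item[(D3)] Every uncountable Polish space contains disjoint sets $C_0,C_1$ with Suslin complements such that no Borel set contains $C_0$ and misses $C_1$ \cite[Section 35.A]{Kechris}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply (D1) to $Z=(0,1)^2\times[0,1]$, and identify $\{0,1\}^{\bN}$ with the Cantor set in $[0,1]$. Their product is a $G_\delta$ subset of $\bR^4$. So there are open sets $U_n\subset\bR^4$ such that $G=\bigcap_nU_n$ is contained in $Z\times[0,1]$ and projects onto $S$. Take
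\[
\Lambda=\{(n,R):\overline R\subset U_n\},\qquad g=g^\Lambda.
\]
Both intersections in Proposition \ref{prop:key} then equal $G$. Hence $\Efb\subset S\subset\Eex\subset\Efb$, which proves (i).

For (ii), let $j$ be the first free cell. From $I_j$ the chain moves to $I_0$, so $c_1=0$ on $I_j$ under any policies. In a regular equilibrium $q>0$, and hence $V_C=-e_jq<0=V_S$ on $I_j$. Condition \eqref{eq:leader} forces $p=1$ there.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
For later use, let the payoffs depend on a parameter $g$ in a Polish space $\mathcal G$, continuously in the supremum norm. Let $L(g)$ be the largest of their supremum norms. Consider the set
\[
\mathcal Z\subset\mathcal G\times(0,1)^2\times L^1(\mu)^5
\]
of all $(g,\delta,p,r,q,V,W)$ such that $\mu$-a.e.\ we have $p,r,q\in[0,1]$, $|V|,|W|\le L(g)$, \eqref{E1} and \eqref{E2}. A convergent sequence in $\mathcal Z$ has a subsequence that converges boundedly $\mu$-a.e. Along it $\Pi V$ and $\Pi W$ converge pointwise, by Assumption \ref{asp}. Thus $\mathcal Z$ is closed in a Polish space, and in the same way $\int p\,d\nu$ is continuous on $\mathcal Z$.

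By Lemma \ref{lem:local}, every feedback equilibrium gives a point of $\mathcal Z$, and every point of $\mathcal Z$ gives a feedback equilibrium after a change on a $\mu$-null set. The set of all $(g,\delta,\int p\,d\nu)$ arising from feedback equilibria is therefore a continuous image of $\mathcal Z$, and it is Suslin.

For exact equilibria we also require \eqref{E3} a.e. This means that
\[
\int\bigl(|r-\one_{\{h_2\ge g_2\}}|+|q-\one_{\{f_2\ge c_2\}}|\bigr)d\mu=0.
\]
Approximate $\one_{[0,\infty)}$ pointwise by continuous functions with values in $[0,1]$. This exhibits the integral as a pointwise limit of continuous functions on $\mathcal Z$. The additional condition thus defines a Borel subset of $\mathcal Z$, whose image is again Suslin.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:discount} and \ref{cor:regular}]
The set of discount pairs admitting an equilibrium is the projection of $\Efb$ or $\Eex$, so it is Suslin. For the converse, apply Theorem \ref{thm:main} to $S=\Delta\times\{0\}$. The case $\Delta=(0,1)^2$ gives Corollary \ref{cor:regular}, since $p\mapsto\int p\,d\nu$ is weak-$*$ continuous.
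\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Both sets are Suslin, by the proof of Proposition \ref{prop:upper} with $\mathcal G=C^\infty[0,1]$.

For each finite sequence $\sigma$ from $\bN$, choose a nonempty open interval $O_\sigma\subset(0,1)$ with rational endpoints. Do this so that the closures of the intervals $O_{\sigma m}$, $m\in\bN$, are pairwise disjoint subsets of $O_\sigma$. For a tree $\mathcal T$ put
\[
\Lambda(\mathcal T)=\bigl\{\bigl(|\sigma|,\,(-1,2)^3\times O_\sigma\bigr):\ \sigma\in\mathcal T,\ |\sigma|\ge1\bigr\}.
\]
The type of each cell depends on the membership of at most one sequence in $\mathcal T$. By the uniform convergence of \eqref{eq:payoffs}, the map $\mathcal T\mapsto g^{\Lambda(\mathcal T)}$ is continuous into $C^\infty[0,1]$.

If $\mathcal T$ has an infinite branch, the closures of the intervals along it have a common point $z_4$. By the nesting, $z_4$ lies in each of the open intervals along the branch, and Proposition \ref{prop:key}(b) gives an exact equilibrium. Conversely, if there is a feedback equilibrium, Proposition \ref{prop:key}(a) gives $z_4$ and sequences $\sigma_n\in\mathcal T$ of length $n$ with $z_4\in\overline{O_{\sigma_n}}$. Closures belonging to distinct sequences of the same length are disjoint, so $\sigma_{n+1}$ extends $\sigma_n$. Thus $\mathcal T$ has an infinite branch. The set in (D2) is therefore a continuous preimage of each of our two sets.
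\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:selection}]
We use the classical argument for the failure of Borel uniformization, which goes back to Novikov. Take $C_0,C_1\subset(0,1)^2$ as in (D3), and apply Theorem \ref{thm:main} to the Suslin set
\[
S=\{(\delta,i):\ i\in\{0,1\},\ \delta\notin C_i\}.
\]
Since $C_0$ and $C_1$ are disjoint, an exact equilibrium exists for every $\delta$. For any family of feedback equilibria, the set $\{\delta:\int p^\delta d\nu=1\}$ contains $C_0$ and misses $C_1$. Hence it is not Borel.
\end{proof}

\end{document}
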